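# Causal Graph Learning via Markov Blankets Alone: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Many scalable causal discovery methods use Markov blankets to shortlist parent sets, then return to the data to choose among them. This paper shows that on Erdős–Rényi causal graphs the blankets alone determine almost the whole graph, including edge directions, and finds the exact density at which this stops. Consider $d$ variables and average degree $k\to\infty$ with $k^2/(d\ln d)\to c$. The smallest achievable structural Hamming distance, as a fraction of the edges, tends to $0$ for $c\le 1/2$ and to $(1-\frac1{2c})^2$ for $c>1/2$. A peeling algorithm has vanishing error for $c<1/4$. It runs in quadratic time up to degree $d^{1/3}$ and in time $d^{5/2+o(1)}$ throughout. For $k=O(\sqrt d)$, its error is within a factor $\mathrm{polylog}(k)$ of the best achievable from all conditional independences. For linear models on sparse random graphs, it needs only the support of the inverse covariance matrix and no faithfulness assumption.

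## 1 Introduction

Learning a causal directed acyclic graph (DAG) is harder than learning the Markov blanket of each variable. Finding a blanket is a variable selection problem. Finding the graph also requires telling parents from children and spouses. Many methods therefore estimate the blankets first and then spend most of their effort on further statistical tests.

For example, GLIDE (Nguyen et al., 2026) uses the fact that parent sets are cliques in the graph formed by the blankets. It lists maximal cliques as candidates and selects among them with an invariance test on downsampled data. Its running time is quadratic when a degeneracy parameter is bounded, which its authors examine empirically on Erdős–Rényi and other graphs. This raises a more basic question: *how much of the causal graph is determined before any such test is run?*

In the worst case, very little is. One variable with all the others as parents makes every blanket complete. Even deciding whether given blankets come from some DAG is NP-complete (Verma & Pearl, 1993). Moreover, a clique does not say which of its members is the effect.

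We show that random graphs behave very differently. Their cliques can be separated from one another, and acyclicity then reveals the effect in each clique. Our contributions are as follows.

**1.** A sharp threshold. Blankets determine all but a vanishing fraction of the directed edges for every growing average degree up to $\sqrt{(d\ln d)/2}$. Above it, we compute the limiting optimal error exactly (Sections 4.1 and 4.3).

**2.** A polynomial-time algorithm that succeeds up to a factor $\sqrt2$ of this degree and never revisits the data. Up to degree $O(\sqrt d)$, no method based on conditional independence can improve its error by more than a polylogarithmic factor (Section 4.2).

**3.** Two applications: exact recovery for a deterministic class of graphs with known sources, and recovery of linear models with adversarially chosen coefficients (Section 5).

## 2 Related Works

The closest earlier work falls into three groups.

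First, blanket-based methods complete the blankets with more information. Grow-Shrink (Margaritis & Thrun, 1999) and MARVEL (Mokhtarian et al., 2021) run further independence tests. Loh & Bühlmann (2014) optimize a score, Squires et al. (2020) recompute blankets after marginalizing variables, and GLIDE runs invariance tests. Franquesa Monés et al. (2026) give worst-case bounds on the number of adaptive tests. Our estimators use only the initial blankets.

Second, Verma & Pearl (1993) and Li et al. (2019) study whether blankets are consistent with *some* DAG, using recursive removal of nodes whose neighbors form a clique. We build on this idea to find the DAG that *generated* them. For sparse random DAGs, Jahn et al. (2025) count reversible edges, and our Theorem 4 uses the same phenomenon. Reisach et al. (2021) show that simulated variances often reveal the causal order. The effect we study depends only on the graph.

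Third, recovering cliques from their union has been studied for random intersection graphs (Nikoletseas et al., 2012; Göbel et al., 2025), random bipartite networks (Arora et al., 2014), and random hypergraphs of fixed order (Bresler et al., 2024). Step 2 in our proof of Theorem 5 is an analogue of the single-label clique theorem of Nikoletseas et al. These models have no causal order to recover. We also borrow peeling from erasure decoding (Luby et al., 2001), the degeneracy order of Matula & Beck (1983), and the Laplace transform argument of Janson (1990).

**Existing Limitations.** To our knowledge, none of this work shows that blankets alone determine the directions in a random DAG, or finds the density at which they cease to do so.

## 3 Problem Formulation and Background

Let $G$ be a DAG on $d$ variables, with parent sets $\mathrm{Pa}[v]$. A *source* is a node without parents.

**Definition 1 (Moral Graph).** The *family* of $v$ is $F_v=\{v\}\cup\mathrm{Pa}[v]$, and $v$ is its *head*. The *moral graph* $M$ is the undirected graph joining two nodes whenever some family contains both.

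If the data distribution is Markov and faithful to $G$, the neighbors of $v$ in $M$ form its Markov blanket. Knowing the blankets is therefore the same as knowing $M$. The words *adjacent* and *clique* refer to $M$ unless stated otherwise.

**Definition 2 (Random Causal Graph).** The nodes are $1,\dots,d$, and each edge $u\to v$ with $u<v$ is present independently with probability $p\le1/2$. Write
$$k=dp,\qquad \lambda=dp^2=k^2/d.$$
An estimator $\widehat G$ receives $p$ and $M$, with node names permuted uniformly at random so that the order is hidden. Its *risk* is
$$R(\widehat G)=\frac{\mathbb E\,\mathrm{SHD}(\widehat G,G)}{p\binom d2},$$
where the structural Hamming distance (SHD) counts missing, extra and reversed edges.

The empty graph has risk $1$. In the random model, our estimators return the empty graph if their output has a cycle or more than $dk$ edges. Their risk is then $O(1)$. Since $G$ has a binomial number of edges, a failure event of probability $\eta$ adds $O(\eta+e^{-\Omega(dk)})$ to the risk. We omit immaterial rounding.

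**Core Idea.** The graph $M$ is a union of $d$ overlapping cliques. A node belongs only to its own family and those of its children. Once the children's families are accounted for, all its unexplained edges lie in one clique, of which it is the head.

## 4 Recovering Causal Graphs from Markov Blankets

We start from the reason that undirected information can determine directions.

**Observation 1.** *The collection of all families, without their heads, determines $G$.* Indeed, a node in exactly one family has no children, and that family is its own. Remove both and repeat.

Two obstacles remain. The graph $M$ shows only the union of the families, and near the threshold almost all pairs are adjacent. Also, the family of a source is invisible, so a source can be mistaken for the head of a child's family.

### 4.1 An Overview

Our main result is the following. All proofs are in Appendix A.

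**Theorem 1 (Sharp Threshold).** *Let $d\to\infty$ with $k\to\infty$ and $\lambda/\ln d\to c\in[0,\infty]$. Then*
$$\inf_{\widehat G}R(\widehat G)\ \longrightarrow\ \begin{cases}0,&c\le 1/2,\\[2pt] \left(1-\dfrac1{2c}\right)^2,&c>1/2.\end{cases}$$

**A. Intuition.** An edge $u\to v$ leaves no trace if $u$ shares a later child with every other member of $F_v$. If $td$ nodes come after $v$, a given member lacks such a child with probability about $d^{-ct}$. There are about $\sqrt d$ members, so the traces disappear at $ct=1/2$. The harder direction shows that below this depth they suffice to recover every parent set exactly, although the order is unknown.

**B. High-Level Framework.** Section 4.2 finds families and heads together by peeling, which works for $c<1/4$. Section 4.3 uses exhaustive clique search to attain the optimal risk for every $0<c<\infty$.

**C. Time Complexity.** Peeling takes $O(d^2+d(k+\ln d)^3)$ time. In comparison, the clique enumeration bound used by GLIDE is exponential in the degeneracy, and hence in the size of the candidate parent sets.

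**D. Identifiability.** For $c>1/2$, all parent sets are recoverable in roughly the last $1/(2c)$ of the causal order. For earlier nodes, no estimator does asymptotically better than reporting no parents.

### 4.2 Peeling Parent Sets

**Algorithm 1 (PEEL).** The input is a graph $H$ (normally $M$), a threshold $s\ge1$, and a set $B_0$ of known sources (normally empty). All edges start unmarked. Let $Z(x)$ be the set of nodes joined to $x$ by an unmarked edge.

1. Select $x\notin B_0$ such that $Z(x)\ne\emptyset$, the set $\{x\}\cup Z(x)$ lies in exactly one maximal clique $K$ of $H$, and $|K|>s$. Stop if there is no such node.
2. Report $K$ with head $x$, that is, set $\widehat{\mathrm{Pa}}[x]=K\setminus\{x\}$.
3. Mark all edges inside $K$ and return to step 1.

Nodes that are never selected receive no parents. The threshold handles unknown sources. Small families are deliberately left unmarked, and a source that belongs to one cannot claim a large family.

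**Definition 3 (Rigidity).** A pair of nodes is *private* if exactly one family contains it. For a family $F$ and $x\in F$, let $Z(x,F)$ be the set of $w\in F\setminus\{x\}$ with $\{x,w\}$ private. The family $F$ is *rigid* if, for every $x\in F$, the set $Z(x,F)$ is nonempty and no node outside $F$ is adjacent to all of it.

Fix a collection $\mathcal R$ of rigid families. Call a member of $\mathcal R$ *large* if it has more than $s$ nodes, and *small* otherwise. Call $x$ *loose* if $x\notin B_0$, $F_x\notin\mathcal R$, and $x$ lies in no small family. The next result holds for every DAG.

**Theorem 2 (Peeling).** *Let $H$ be a spanning subgraph of $M$ in which every member of $\mathcal R$ is a clique. Suppose that (a) no node is loose, or (b) every clique of $H$ with more than $s$ nodes lies in a member of $\mathcal R$. Then:*

1. *Each step of PEEL reports a large family not reported before.*
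2. *$F_v$ is reported if the families of $v$ and all its descendants are large.*
3. *The nodes whose families are reported with a wrong head lie on directed paths of $G$, at most one starting at each loose node.*

*Given an upper bound $\Delta$ on all family sizes and on the number of families containing any node, PEEL takes $O(d^2+d\Delta^3)$ time.*

Verifying these conditions for random graphs gives the following.

**Theorem 3 (Efficient Recovery).** *Let $k\ge2$ and $\lambda\le\ln d$. For a suitable $s=s(d,p)$, PEEL can be run in $O(d^2+d(k+\ln d)^3)$ time with risk*
$$O\!\left(\frac{e^{4\lambda}\ln^{10}k}{k^2}\right).$$
*If $k\le d^{1/15}$, the risk is $O(\ln^4k/k^2)$.*

This risk vanishes whenever $k\to\infty$ and $c<1/4$. For $k=O(\sqrt d)$, it nearly matches the following bound for estimators that know every conditional independence.

**Theorem 4.** *For $k\ge2$, every estimator that sees only $p$ and the Markov equivalence class of $G$ has risk $\Omega(1/k^2)$.*

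### 4.3 Finding Parent Sets up to the Threshold

For larger $c$, the private pairs at a head no longer suffice to single out its family. Early nodes can also form very large cliques unrelated to any one family. We therefore isolate the late nodes first.

Let $0<c<\infty$. Fix $t,\varepsilon>0$ with
$$9\varepsilon<t,\qquad t+2\varepsilon<1,\qquad c(t+\varepsilon)<1/2.$$

**Algorithm 2.**

1. Delete a node of minimum degree from the remaining graph $td$ times, starting from $M$. Let $S$ be the set of deleted nodes.
2. Find every clique $K\subseteq S$ with $|K|\ge4\varepsilon k$ such that no larger clique in $S$ contains half of $K$. For each, list the set of nodes that are equal or adjacent to every member of $K$.
3. Call a listed set *big* if it has more than $(1-t+8\varepsilon)k$ nodes. Call a node *free* if all listed sets containing it are big. While some free node lies in exactly one remaining big set, report that set with that node as head, and remove the set.

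**Theorem 5 (Optimal Recovery).** *If $\lambda/\ln d\to c$, then with probability tending to one, Algorithm 2 reports only correct parent sets, and reports $\mathrm{Pa}[v]$ for every $v>(1-t+9\varepsilon)d$.*

## 5 Applications

Call a DAG *locally sparse* if no subgraph with at most 12 edges has more edges than nodes. Like the identifiability claim for GLIDE, our first application assumes that the sources are known.

**Corollary 1 (Known Sources).** *Let $G$ be locally sparse, with at least four parents for every non-source. Given $M$ and the sources, PEEL with $s=4$ returns $G$ exactly.*

Guarantees based on independence tests usually need strong faithfulness, which is restrictive (Uhler et al., 2013). Randomness in the graph can replace it. Consider a linear model
$$X_v=\sum_{u\in\mathrm{Pa}[v]}\beta_{uv}X_u+\xi_v$$
with nonzero coefficients and uncorrelated noises of variances $\sigma_v^2>0$. Let $\Theta$ be its inverse covariance matrix, and let $\beta=\min|\beta_{uv}|$.

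**Corollary 2 (No Faithfulness).** *Let $2\le k\le d^{1/15}$, and let an adversary choose the linear model after seeing $G$. An $O(d^2)$-time estimator that sees only $p$ and the support of $\Theta$ has risk $O(\ln^4k/k^2)$. The same holds given an estimate of $\Theta$ with entrywise error below $\tau/2$, for a known $\tau\le\min(\beta,\beta^2)/\max_v\sigma_v^2$.*

## 6 Conclusion

On Erdős–Rényi causal graphs of growing degree, Markov blankets determine almost all directed edges up to average degree $\sqrt{(d\ln d)/2}$, and not beyond. Over most of this range, a simple peeling algorithm finds them. High accuracy on such graphs therefore need not mean that a method detects any statistical asymmetry between cause and effect.

**Limitations.** We do not know whether polynomial time suffices for $1/4\le c\le1/2$. Our constants are not optimized, so the bounds say little at the small degrees of common benchmarks. We assume no hidden variables. Our risk bounds tolerate missing blanket entries only in the setting of Corollary 2.

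## A PROOFS

### A.1 Auxiliary Results

The *row* of $u$ is $A_u=\{v:u\in F_v\}$, which consists of $u$ and its children. Rows are independent, and two nodes are adjacent exactly when their rows intersect.

**Lemma 1.** *Let $S_1,\dots,S_m$ be sets of size at most $N$, with each element in at most $b$ of them, where $b\ge1$. Let $A$ contain each element independently with probability at most $p$. Then*
$$\Pr[A\text{ meets every }S_i]\le\pi(m):=\exp\left(-\frac{m(1-p)^N}{8b(1+pN)}\right).$$

*Proof.* Let $Y(A)$ count the sets missed by $A$, and put $\Psi(\theta)=\mathbb Ee^{-\theta Y(A)}$. Since $A\cap S_i$ and $A\setminus S_i$ are independent,
$$-\Psi'(\theta)=\sum_i\Pr[A\cap S_i=\emptyset]\ \mathbb Ee^{-\theta Y(A\setminus S_i)}.$$
Also $Y(A)\ge Y(A\setminus S_i)-b|A\cap S_i|$, so
$$\Psi(\theta)\le \mathbb Ee^{-\theta Y(A\setminus S_i)}\cdot\exp\big(pN(e^{\theta b}-1)\big).$$
For $0\le\theta\le\theta_0:=1/(b(1+pN))$, the last factor is at most $e^2<8$. Hence $-\Psi'/\Psi\ge m(1-p)^N/8$ on this interval. Integrate, and use $\Pr[Y=0]\le\Psi(\theta_0)$. ∎

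From now on $b=\lceil\ln^2d\rceil$. A family is *heavy* for a set $L$ if it has more than $b$ members in $L$. A node $u\notin L$ is an *accident* for $L$ if it is adjacent to all of $L$, but the heavy families containing $u$ cover at most half of $L$.

**Lemma 2.** *In both parts, suppose the rows of $L$ have size at most $N$.*

*(a) Condition on $F_v$ and the rows of its members. Let $L\subseteq F_v$ be determined by these data and have no heavy family other than $F_v$. Then the nodes outside $F_v$ are adjacent to all of $L$ independently, each with probability at most $\pi(|L|-b)$.*

*(b) Fix $L$ and condition on its rows. Then the nodes outside $L$ are accidents independently, each with probability at most $\pi(|L|/2-b)$.*

*Proof.* The rows of $L$ determine $F\cap L$ for every family $F$. The event for a node $u$ therefore depends only on $A_u$, which gives independence.

Reveal which heavy families contain $u$. Remove from $L$ the members of these families and of $F_u$. In (a), at least $|L|-b$ nodes remain. In (b), $u$ can be an accident only if at least $|L|/2-b$ remain. For $u$ to be adjacent to a remaining node $w$, the unrevealed part of $A_u$ must contain the head of a non-heavy family containing $w$. Apply Lemma 1 to these sets of heads. ∎

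Suppose $k\ge d^{1/15}$ and $\lambda=O(\ln d)$. By Chernoff bounds, the following hold with probability $1-d^{-\omega(1)}$:

- **(T1)** $\big||A_u\cap(i,d]|-p(d-i)\big|\le\sqrt k\ln d$ for all $u\le i$.
- **(T2)** Any two distinct families share at most $b$ nodes.

In this range $p\sqrt k\ln d\to0$ and $p^2k\to0$. Thus (T1) gives, uniformly in $u\le i$,
$$(1-p)^{|A_u\cap(i,d]|}=(1+o(1))\,r(i),\qquad r(i):=e^{-p^2(d-i)}.\tag{1}$$

**Lemma 3.** *If $G$ is locally sparse, then:*

*(a) no node outside a family is adjacent to three of its members;*

*(b) every clique with at least four nodes lies in a family;*

*(c) every family contains at most one non-private pair.*

*In particular, every family with at least five members is rigid.*

*Proof.* Consider the bipartite incidence graph between nodes and families. In any subgraph, merge each family with its head and delete the resulting loops. Each deleted loop is matched by a merged pair of vertices, and the other incidences become distinct edges of $G$. So the incidence graph also has no subgraph with at most 12 edges and more edges than vertices. Each violation below produces one.

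(a) Suppose $u\notin F$ is joined to three members of $F$ through $j\le3$ distinct families. This gives $5+j$ vertices and $6+j$ edges.

(b) A four-clique with no three nodes in one family uses six distinct families, giving 10 vertices and 12 edges. So some family contains three nodes of the clique. By (a), it contains the whole clique.

(c) Suppose two pairs in $F$ are covered by $j\le2$ other families. Overlapping pairs give $4+j$ vertices and $5+j$ edges. Disjoint pairs give at most 7 vertices and exactly 8 edges.

Finally, if $|F|\ge5$, then (c) gives $|Z(x,F)|\ge3$, and (a) gives rigidity. ∎

### A.2 Proof of Theorem 1

**Lower bound.** Let $c>1/2$. For $u<v$, let $E_{uv}$ be the event that every member of $F_v\setminus\{u\}$ has a common child with $u$ after $v$. This event does not involve the edge $u\to v$, and when it occurs, adding or removing that edge leaves $M$ unchanged. Every estimator therefore errs on this pair with probability at least $p\Pr[E_{uv}]$.

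Edges into nodes after $v$ are independent of $F_v$, so
$$1-\Pr[E_{uv}]\le(1+k)(1-p^2)^{d-v}.$$
Fix $t\in(\frac1{2c},1)$. For $v\le(1-t)d$, the right side is at most $(1+k)e^{-t\lambda}=o(1)$. For finite $c$ this uses $k=d^{1/2+o(1)}$, and for $c=\infty$ it uses $k\le d$. Summing over $u<v\le(1-t)d$ gives risk at least $(1-t)^2-o(1)$. Let $t\downarrow\frac1{2c}$.

**Upper bound.** For $c=\infty$, use the empty graph. For $0<c<\infty$, Theorem 5 gives risk at most $(1-t+9\varepsilon)^2+o(1)$. Let $\varepsilon\downarrow0$ and then $t\uparrow\min(1,\frac1{2c})$.

For $c=0$, use Theorem 3. If $k\le d^{1/15}$, its second bound tends to zero. Otherwise $e^{4\lambda}=d^{o(1)}=k^{o(1)}$, and its first bound does. ∎

### A.3 Proof of Theorem 2

Suppose all sets reported so far are families. Let $F\in\mathcal R$ be unreported and $x\in F$. The edges from $x$ to $Z(x,F)$ are unmarked, so $Z(x)\supseteq Z(x,F)\neq\emptyset$. By rigidity, every clique of $H$ containing $Z(x,F)$ lies in $F$. Hence:

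> (∗) If $\{x\}\cup Z(x)$ is a clique of $H$, then $F$ is the only maximal clique of $H$ containing it.

Also, a node is selected at most once, because selection marks all its edges.

**Part 1.** We use induction on the steps. Under (b), the reported clique lies in some $F\in\mathcal R$. This family contains the selected node and an unmarked edge, so it is unreported. By (∗), the reported clique is $F$, which is therefore large.

Under (a), we also show that every head is correct. Let $x$ be selected. By induction, $F_x$ and all small families are unreported. By (∗), $x$ lies in no small family. Since $x$ is not loose, $F_x\in\mathcal R$, and (∗) shows that $x$ reports $F_x$.

**Part 2.** Suppose the claim fails, and take the last counterexample $v$ in a topological order. The families of its children have been reported, so every unmarked edge at $v$ lies in $F_v$. As $F_v$ is large, $v$ is not a source. By (∗), $v$ can still be selected, a contradiction.

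**Part 3.** Suppose $x$ reports $F_v$ with $v\ne x$. Then $x\to v$. By (∗), either $x$ is loose, or $F_x$ was reported earlier by another node. Following these reports backwards ends at a loose node. Since each node reports at most once, each loose node starts at most one such path.

**Running time.** Re-examine $x$ only when $Z(x)$ changes, which happens at most $\Delta$ times. Skip it if $|Z(x)|\ge\Delta$. Otherwise test whether $\{x\}\cup Z(x)$ is a clique, in $O(\Delta^2)$ time.

If it is, scan the at most $\Delta^2$ neighbors of $x$ to find the set $K$ of nodes equal or adjacent to all its members. This takes $O(\Delta^3)$ time. The maximal clique is unique exactly when $K$ is a clique, which need only be tested if $|K|\le\Delta$. By Part 1, these cutoffs discard no valid selection.

Once the first test succeeds, (∗) shows that $x$ lies in at most one unreported member of $\mathcal R$. So $K$ is computed at most twice per node. Marking costs $O(\Delta^2)$ per report, and reading the input costs $O(d^2)$. ∎

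### A.4 Proof of Theorem 3

Since the risk is $O(1)$, we may assume that $k$, and hence $d$, exceeds a large constant. The bound $\Delta=6(k+\ln d)+1$ is valid except with probability $O(d^{-3})$. We use it in Theorem 2, and return the empty graph if the time bound is exceeded.

**Case 1: $k\le d^{1/15}$.** The expected number of subgraphs violating local sparsity is $O(k^{12}/d)=O(k^{-3})$. Take $s=\lceil100\ln k\rceil$, and let $\mathcal R$ consist of the families with at least five members. When $G$ is locally sparse, Lemma 3 gives rigidity and condition (b) of Theorem 2. It remains to bound two kinds of error.

If $Y\sim\mathrm{Bin}(n,p)$ with $w-2\le n\le d$, then
$$\Pr[Y\le j]\le k^j\,\mathbb Ek^{-Y}\le e^2k^je^{-pw}.\tag{2}$$

*Unreported families.* If $F_v$ is unreported, then $|F_w|\le s$ for $w=v$ or for some descendant $w$. The expected number of directed paths from $v$ to $w>v$ is $p(1+p)^{w-v-1}\le pe^{p(w-v)}$. The other edges into $w$ are independent of any fixed path. By (2), such a $w$ exists with probability at most
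$$e^2k^se^{-pv}+\sum_{w>v}pe^{p(w-v)}\cdot e^2k^se^{-pw}\le e^2(1+k)k^se^{-pv}.$$

Put $T=(s+5)\ln k$. For $pv\ge T$, this probability is $O(k^{-4})$. Since $\mathbb E|\mathrm{Pa}[v]|^2=O(k^2)$, Cauchy–Schwarz bounds the expected number of edges lost at these nodes by $O(d/k)$. The nodes with $pv<T$ have $O(T^2/p)$ incoming edges in expectation. Together these contribute $O(\ln^4k/k^2)$ to the risk.

*Wrong heads.* We first show that each node $x$ is loose with probability $O(k^{-17})$. If $px\ge20\ln k$, this follows from (2) with $j=3$. Otherwise, consider the nodes $w$ with $20\ln k\le pw\le60\ln k$. By Chebyshev's inequality, each is a child of $x$ with $5\le|F_w|\le s$ with probability at least $p/2$. These events are independent, so all of them fail with probability $O(k^{-20})$.

Let $h(x)$ be the length of the longest directed path from $x$. We have $\Pr[h(x)\ge j]\le k^j/j!$, so $\mathbb Eh(x)^2=O(k^2)$. By Theorem 2 and Cauchy–Schwarz, the expected number of families with wrong heads is $O(dk^{-7})$.

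Such a family $F_v$ adds at most $2|\mathrm{Pa}[v]|$ to the SHD. By Cauchy–Schwarz again, the expected total is $O\big(\sqrt{dk^{-7}\cdot dk^2}\big)=O(dk^{-5/2})$. This contributes $O(k^{-2})$ to the risk, as do the failure events.

**Case 2: $k>d^{1/15}$.** Put
$$N=k+\sqrt k\ln d+1,\quad \rho=\tfrac12e^{-\lambda},\quad q=\rho^{-2}\ln^5d,\quad v_0=q/p,\quad s=4q.$$
Under (T1), all rows have size at most $N$. Also $(1-p)^N\ge\rho$ for large $d$. Since $\ln d\le15\ln k$, it suffices to prove risk $O(q^2/k^2)$. We may therefore assume $9q\le k$. Let $\mathcal R=\{F_v:v\ge v_0\}$.

Fix $v\ge v_0$ and $x$. Condition on a row $A_x$ that contains $v$ and has size at most $N$. Since $v_0=qk/\lambda\ge k\ln^4d$, at least $v/2$ nodes $w<v$ lie outside $A_x$. Each satisfies $A_w\cap A_x=\{v\}$ independently with probability at least $p\rho$. Thus $|Z(x,F_v)|\ge\rho q/4$, except with probability $d^{-\omega(1)}$.

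Now apply Lemma 2(a) with $L=Z(x,F_v)$. Its hypotheses hold under (T1) and (T2). A given node outside $F_v$ is adjacent to all of $L$ with probability at most
$$\pi(\rho q/4-b)=\exp\big(-\Omega(\rho^2q/\ln^3d)\big)=d^{-\omega(1)}.$$
By a union bound, every member of $\mathcal R$ is rigid with probability $1-d^{-\omega(1)}$.

With the same probability, $pv/2\le|F_v|\le3pv/2$ for all $v\ge v_0$, and every node before $v_0$ has a child in $[v_0,2v_0]$. The family of that child is small, so no node is loose. Every $F_v$ with $v\ge9v_0$ is large.

By Theorem 2, all reported parent sets are correct, and they include those of all $v\ge9v_0$. The other nodes have $O(q^2/p)$ incoming edges in expectation, which gives risk $O(q^2/k^2)$. ∎

### A.5 Proof of Theorem 4

For $u<v\le1/p$, consider the event that $\mathrm{Pa}[u]=\emptyset$, $\mathrm{Pa}[v]=\{u\}$, and $u$ has no child before $v$. Its probability is $p(1-p)^{2v-4}\ge p/16$.

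Exchange the names of positions $u$ and $v$, and exchange their sets of children after $v$. This is a probability-preserving involution of the event. In the named graph, it reverses one edge and changes nothing else. The skeleton and v-structures are preserved, and hence so is the Markov equivalence class.

Given the event, the estimator therefore errs on this pair with probability at least $1/2$. Summing over $\Omega(p^{-2})$ pairs gives expected SHD $\Omega(1/p)$, and risk $\Omega(k^{-2})$. ∎

### A.6 Proof of Theorem 5

Here $p=d^{-1/2+o(1)}$, $k=d^{1/2+o(1)}$ and $\lambda\to\infty$. Put
$$S^+=\{v>(1-t-\varepsilon)d\},\qquad S^-=\{v>(1-t+\varepsilon)d\},$$
$$a=c(t+\varepsilon),\qquad \delta=(1/2-a)/4,\qquad m=d^{a+2\delta}.$$
Then $m=o(k)$ and $mp\le d^{-\delta}$ for large $d$. Under (T1), the rows of $S^+$ have size at most $N=(t+\varepsilon+o(1))k$, and $(1-p)^N=d^{-a+o(1)}$. Consequently,
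$$\pi(j)\le\pi_0:=\exp(-d^{\delta/2})\qquad\text{for all }j\ge d^{a+\delta}/3.\tag{3}$$
Each claim below holds with probability tending to one.

**Step 1: $S^-\subseteq S\subseteq S^+$.** Condition on a row $A_u$ satisfying (T1). The nodes $w\notin A_u$ are non-adjacent to $u$ independently. By (1), the probabilities are $(1+o(1))\,r(\max(u,w))$.

Let $i\ge(1-t)d$ and $u\le i-\varepsilon d$. The conditional expected number of non-neighbors of $i$ in $[1,i-\varepsilon d]$ is at least $(1-o(1))\varepsilon d\,r(i)$. That of $u$ in $[1,i]$ is at most
$$(1+o(1))\Big(d\,r(u)+\sum_{w\le i}r(w)\Big)=O\big(e^{-\varepsilon\lambda}+1/\lambda\big)\,d\,r(i)=o(d\,r(i)).$$
Since $d\,r(i)\ge\sqrt d$, Chernoff bounds show that the first count exceeds the second for all such $i$ and $u$ simultaneously.

During the deletions, let $i$ be the last surviving node, so $i\ge(1-t)d$. We claim that all of $[1,i-\varepsilon d]$ survives. While this holds, $i$ has more surviving non-neighbors than any node of that interval. No node of the interval then has minimum degree, so the claim follows by induction.

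It follows that $S\subseteq S^+$. At the end, $(1-t)d$ nodes survive, so $i\le(1-t+\varepsilon)d$ and $S^-\subseteq S$.

**Step 2: every clique $K\subseteq S^+$ with $|K|\ge3m$ has all but at most $m$ nodes in one family.** We use two facts.

(i) Every $L\subseteq S^+$ with $|L|\ge d^{a+\delta}$ has fewer than $|L|$ accidents. By Lemma 2(b) and (3), the probability that (T1) holds and this fails is at most $\sum_{j\ge1}d^{2j}\pi_0^j=o(1)$.

(ii) Any $m$ nodes and $m$ families have at most $Cm$ incidences, where $C=\lceil3/\delta\rceil+1$. At most $m$ incidences join a family to its head. The others are independent edges of $G$, so the failure probability is at most
$$d^{2m}\left(\frac{e\,mp}{C-1}\right)^{(C-1)m}\le d^{-m}.$$

Choose $L\subseteq K$ with $|L|=m$. Since $b>C$, fact (ii) shows that $L$ has fewer than $m$ heavy families. By (i), some $m$ nodes of $K\setminus L$ are not accidents. By (ii), one of them lies in at most $C$ heavy families, and these cover more than half of $L$. Some family $F$ therefore satisfies
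$$|F\cap L|\ge m/(2C)\ge d^{a+\delta}.$$
By (T2), $F$ is the only heavy family for $F\cap L$. Every node of $K\setminus F$ is then an accident for $F\cap L$, so (i) gives $|K\setminus F|\le m$.

**Step 3: the listed sets are families.** We first prove an expansion property.

(iii) If $|F\cap S^-|\ge\varepsilon k/2$ and $1\le j\le m$, then any $j$ nodes outside the family $F$ together have more than $j$ distinct non-neighbors in $F\cap S^-$.

Otherwise, these nodes are adjacent to all of $(F\cap S^-)\setminus D$ for some set $D$ of size $j$. By Lemma 2(a) and (3), the probability of this together with (T1) and (T2) is at most $d\sum_{j\ge1}d^{2j}\pi_0^j=o(1)$.

Let $K\subseteq S$ be any clique with $|K|\ge4\varepsilon k$, and take $F$ from Step 2. By Chernoff bounds, every family has at most $3\varepsilon k$ members in $S^+\setminus S^-$. Hence $|F\cap S^-|\ge\varepsilon k-m\ge\varepsilon k/2$. If $K$ has $j\ge1$ nodes outside $F$, then by (iii) it omits more than $j$ nodes of $F\cap S$. Thus
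$$|K|\le|F\cap S|,\qquad\text{with equality only if }K=F\cap S.\tag{4}$$

Since $F\cap S$ is a clique containing half of $K$, every clique selected by the algorithm has the form $F\cap S$. By (iii) with $j=1$, the set listed for it is exactly $F$.

Conversely, let $F$ be a family with $|F\cap S|\ge4\varepsilon k$. Suppose a larger clique in $S$ contains half of $F\cap S$. The family assigned to that clique by Step 2 shares at least $2\varepsilon k-m>b$ nodes with $F$, so it equals $F$. This contradicts (4). Hence $F$ is listed. By Chernoff bounds, this applies to every $F_v$ with $v>(1-t+6\varepsilon)d$.

**Step 4: the heads are correct.** By Chernoff bounds, $\big||F_v|-pv\big|<\varepsilon k$ for all $v$. So the families with
$$(1-t+6\varepsilon)d<v\le(1-t+7\varepsilon)d$$
are listed and not big. Every earlier node has a child in this range and is therefore not free. The family of a free node is thus listed, and hence big.

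By induction, this family remains until its own head is selected. A selected node lies in exactly one remaining big set, which must then be its own family.

Finally, every $v>(1-t+9\varepsilon)d$ is free. If one of their families remained at the end, the last such $v$ would lie in exactly one remaining big set, and the algorithm would not have stopped. ∎

### A.7 Proofs of Corollaries 1 and 2

For Corollary 1, let $\mathcal R$ consist of the families of non-sources. They are rigid by Lemma 3 and large for $s=4$. No node is loose, so Theorem 2 shows that all of them are reported with correct heads.

For Corollary 2, set $\gamma_{vv}=1$ and $\gamma_{uv}=-\beta_{uv}$ for $u\in\mathrm{Pa}[v]$. The standard formula for the inverse covariance (see Loh & Bühlmann, 2014) reads
$$\Theta_{uw}=\sum_{v:\ u,w\in F_v}\frac{\gamma_{uv}\gamma_{wv}}{\sigma_v^2}.$$
For a non-adjacent pair the sum is empty. For a private pair it has exactly one term, of magnitude at least $\min(\beta,\beta^2)/\max_v\sigma_v^2$. So the support of $\Theta$, or the estimate thresholded at $\tau/2$, gives a graph $H_0\subseteq M$ containing every private pair.

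Suppose $G$ is locally sparse. Form $H$ from $H_0$ by joining two nodes whenever both are adjacent in $H_0$ to all nodes of a common triangle of $H_0$. By Lemma 3(b) and (a), such nodes share a family, so $H\subseteq M$. By Lemma 3(c), every family with at least five members becomes a clique of $H$.

Enumerating connected five-node sets builds $H$ in $O(d\Delta^8)=O(d^2)$ time. Theorem 2 applies to $H$ under condition (b). The error bounds in Case 1 of Appendix A.4 depend only on $G$, so they hold for every choice of coefficients and variances. ∎
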